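# Sampling for Equi-Height Histograms: Why Is It Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $r$ values are drawn with replacement from $n$ distinct values, and that a histogram is chosen with exactly $r/k$ draws in each of its $k$ buckets. Chaudhuri, Motwani, and Narasayya showed that, for $0<f\le1$ and $r\ge 4k\ln(2n/\gamma)/f^2$, every bucket holds $(1\pm f)n/k$ data values with probability at least $1-\gamma$. We give a short, self-contained proof that uses no concentration inequality. It rescales a bucket of the wrong size and compares the volumes of two simplices. The proof keeps the constant 4 and replaces $\ln(2n/\gamma)$ by $\ln(2k/\gamma)$. Since the sample need not split exactly, we also prove the same bound for separators placed at the sample quantiles, provided that the permitted error $fn/k$ is at least 12 values.

## 1 Introduction

A query optimizer often builds a histogram from a random sample and then trusts it to describe the whole column. The main theorem of Chaudhuri, Motwani, and Narasayya [4, Theorem 4] says how large the sample should be for *every* bucket to be accurate. A proof has to deal with two difficulties:

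- The buckets depend on the sample, so a bound for one fixed range of values does not apply to them.
- The failure probability must fall exponentially with the number of draws per bucket.

The usual argument meets the first by examining up to $2n$ fixed ranges, and the second by applying Chernoff bounds to each range. We work with the gaps between sample points, which form a uniform point in a simplex. If a bucket is too long, shrinking its gaps packs the whole sample into a smaller simplex, and that simplex has little volume. A bucket that is too short is stretched instead. This paper offers the following:

(a) A proof from first principles of the theorem of [4], in its model of sampling with replacement. It covers all errors $\delta\le n/k$ and all choices of separators that split the sample equally.

(b) From the same proof, a sufficient sample size that does not involve $n$.

(c) A version for quantile separators, which exist even when no exact split does. It assumes $\delta\ge12$, which is automatic when the sample size meets the bound of [4] and is at most $n$.

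Section 2 fixes the definitions. Section 3 gives the proof and compares it with the usual one. Section 4 deals with samples that cannot be split exactly.

### 1.1 Related Work

The proof of the theorem is deferred in [4] to a technical report, which we have not seen. The simplest proof known to us is the standard analysis of sample sort, an algorithm due to Frazer and McKellar [7]. See Blelloch et al. [3] and the account of Bingmann [2]. We return to it in Section 3.4. Gibbons, Matias, and Poosala [8] gave an earlier guarantee for a weaker error metric, and Vasudevan and Vojnović [15] considered buckets of unequal target heights. That $O(kf^{-2}\log(k/\gamma))$ draws suffice is also known, since it follows from general results on relative approximations [9, 12].

Our ingredients have classical sources. The distribution of the gaps, and its use for ranges bounded by sample points, go back at least to Wilks [16] and are surveyed by Pyke [14]. A sum of gaps has a Beta distribution, for which tail bounds like our Lemma 1 are well known [10]. Only the derivation and its use here are offered as new. The derivation is modeled on two familiar volume arguments: the formula $(1-t)^r$ for the chance that one gap exceeds $t$ [6], and the estimate of a spherical cap by enclosing its cone in a smaller ball [1]. Rescaling is a change of measure, so it is also related to likelihood-ratio proofs of tail bounds [5]. Other elementary routes to Chernoff bounds appear in [11, 13].

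## 2 Equi-Height Histograms and the Max Error

Let $V$ consist of values $v_1<\dots<v_n$, and let $2\le k\le n$. (The case $k=1$ is trivial.) Separators $s_1\le\dots\le s_{k-1}$, together with $s_0=-\infty$ and $s_k=+\infty$, define a *$k$-histogram*. Its $j$th bucket is the range $(s_{j-1},s_j]$, and $b_j$ denotes the number of values of $V$ in that bucket.

**Definition 1 ([4])** *A $k$-histogram is $\delta$-deviant for $V$ if $|b_j-n/k|\le\delta$ for all $j$.*

The sample $R$ consists of $r$ independent uniform draws from $V$. A histogram is *equi-height for $R$* if each bucket receives exactly $r/k$ draws, counted with multiplicity. Throughout, $0<\gamma<1$ and $0<\delta\le n/k$, and we write

$$m=\frac rk,\qquad f=\frac{\delta k}{n}\in(0,1].$$

## 3 Record-Level Sampling

### 3.1 The Sample as a Point in a Simplex

Generate $R$ from $r$ independent uniform points of $(0,1)$, letting a point $u$ select $v_{\lceil nu\rceil}$. Sort the points as $u_1<\dots<u_r$, and put $u_0=0$ and $u_{r+1}=1$. The $r+1$ *gaps* $y_i=u_i-u_{i-1}$ have total length 1. Define

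$$S(t)=\{z\in\mathbb R^r:\ z_i\ge0,\ z_1+\dots+z_r\le t\}.$$

The sorted points are uniform on their region, and taking differences is an invertible linear map, so $(y_1,\dots,y_r)$ is uniform on $S(1)$. So is any other choice of $r$ of the gaps, because replacing one coordinate by $1-y_1-\dots-y_r$ is an affine bijection of $S(1)$.

Probability is therefore volume relative to $S(1)$. On this scale, $S(1+s)$ has volume $(1+s)^r\le e^{sr}$.

### 3.2 The Bound on the Sample Size

Since $k\le n$, the next result contains Theorem 4 of [4], which has $2n$ in place of $2k$.

**Theorem 1** *Let $0<\delta\le n/k$, and let $R$ be a sample drawn with replacement, of size*

$$r\ \ge\ \frac{4n^2\ln(2k/\gamma)}{k\delta^2}\ =\ \frac{4k\ln(2k/\gamma)}{f^2}.\tag{1}$$

*With probability at least $1-\gamma$, every $k$-histogram that is equi-height for $R$ is $\delta$-deviant for $V$.*

The only estimate needed for the logarithm is

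$$f-\tfrac12f^2\ \le\ \ln(1+f)\ \le\ f-0.3f^2\qquad(0<f\le1).\tag{2}$$

It holds because $(f-\ln(1+f))/f^2=\int_0^1 t\,dt/(1+ft)$, which lies between $1-\ln2>0.3$ and $1/2$.

**Lemma 1** *Let $M$ be the total length of a fixed set of $h$ gaps, where $h\le r$, and let $0<f\le1$.*

1. *If $h\le m+1$, then $\Pr[M>(1+f)/k]\le e^{-0.3mf^2}$.*
2. *If $h\ge m-1$, then $\Pr[M<(1-f)/k]\le 2e^{-0.5mf^2}$.*

**Proof.** In each part, let $p$ be the probability of the event.

*Shrinking.* We may assume $h\ge1$. Take as coordinates all the gaps except one in the set. Divide each gap in the set by $1+f$. On the event, the total length of all gaps falls by $Mf/(1+f)>f/k$, so the event is mapped into $S(1-f/k)$. The map is linear and divides $h-1\le m$ coordinates by $1+f$. Comparing volumes gives

$$p\,(1+f)^{-m}\le e^{-fm}.$$

*Stretching.* Take as coordinates all the gaps except one outside the set. Multiply each gap in the set by $1+f$. On the event, the total length rises by $Mf<f(1-f)/k$, so the event is mapped into $S(1+f(1-f)/k)$. The map multiplies $h\ge m-1$ coordinates by $1+f$, so

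$$p\,(1+f)^{m-1}\le e^{f(1-f)m}.$$

The two claims now follow from (2) and $1+f\le2$. ∎

**Proof of Theorem 1.** The points of $(0,1)$ that select a value in bucket $j$ form an interval of length $b_j/n$. If the histogram is equi-height for $R$, the sample points in this interval are exactly $u_{(j-1)m+1},\dots,u_{jm}$. Hence

$$u_{jm}-u_{(j-1)m+1}\ \le\ \frac{b_j}{n}\ \le\ u_{jm+1}-u_{(j-1)m}.$$

The left side is a sum of $m-1$ gaps and the right side is a sum of $m+1$ gaps. Neither set of gaps depends on the separators. If $|b_j-n/k|>\delta$, then the left side is below $(1-f)/k$ or the right side is above $(1+f)/k$.

Put $\varepsilon=e^{-mf^2/4}$, so that $\varepsilon\le\gamma/(2k)\le1/4$ by (1). By Lemma 1, summed over the $k$ buckets, the failure probability is at most $k(\varepsilon+2\varepsilon^2)\le2k\varepsilon\le\gamma$. ∎

### 3.3 Evaluating the Bound

For a given relative error $f$, the sample size in [4] grows logarithmically with the table. In (1) it does not grow at all.

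**Example 1** *Take $k=500$, $f=0.2$, and $\gamma=0.01$. For $n=10^9$, the bound of [4] asks for about 1.3 million draws. Condition (1) is met by 576,000 draws, whatever the value of $n$.*

### 3.4 Comparison with the Window Argument

Adapted to the two-sided statement, the sample-sort analysis has four steps.

1. A bucket that is too large contains a window of $\lfloor n/k+\delta\rfloor+1$ consecutive values with at most $m$ draws. A bucket that is too small lies in a window of $\lceil n/k-\delta\rceil-1$ values with at least $m$ draws.
2. The count in each window is binomial. The two events are rewritten as relative deviations from its mean, of at least $f/(1+f)$ and $f/(1-f)$ respectively.
3. The lower and upper Chernoff bounds are applied, the latter in a form that allows arbitrarily large relative deviations. Their standard proofs use a moment generating function, Markov's inequality, a choice of parameter, and estimates like (2).
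4. The probabilities are summed over up to $2n$ windows.

The proof above has no windows, no rounding, and no binomial distribution, and it takes no expectations. The work of steps 2 and 3 is done by the determinant of a diagonal matrix. If Chernoff bounds are quoted without proof, the window argument is also brief. The saving is that our argument is complete as it stands, with no tail inequality behind it. Because it treats the buckets directly, it also sums over only $2k$ events, which is why $n$ disappears.

## 4 Handling Repeated Sample Values

A histogram that is equi-height for $R$ may not exist, because $k$ may not divide $r$ or a repeated value may straddle a boundary. Theorem 1 says nothing about such samples. The natural remedy is the *quantile histogram*, in which $s_j$ is the $\lceil jr/k\rceil$-th smallest draw. It always exists, and Lemma 1 applies to it too, since the lemma does not require $m$ to be an integer.

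**Theorem 2** *Let $12\le\delta\le n/k$, and let $R$ be drawn with replacement, with $r$ satisfying (1). The quantile histogram is $\delta$-deviant for $V$ with probability at least $1-\gamma$.*

**Proof.** Put $i_0=0$, $i_k=r+1$, and $i_j=\lceil jm\rceil$ for $0<j<k$. Then

$$b_j=\lceil nu_{i_j}\rceil-\lceil nu_{i_{j-1}}\rceil.$$

Thus $|b_j-nM_j|<1$, where $M_j=u_{i_j}-u_{i_{j-1}}$. This is a sum of $h$ fixed gaps, with $m-1\le h\le m+1$ and $h\le r$.

It suffices to have $|M_j-1/k|\le g/k$ for all $j$, where $g=(\delta-1)k/n$. Since $\delta\ge12$, we have $g^2\ge(11/12)^2f^2\ge\frac56f^2$. As before, let $\varepsilon=e^{-mf^2/4}\le\gamma/(2k)\le1/4$. Lemma 1, with $g$ in place of $f$, bounds the failure probability by

$$k(\varepsilon+2\varepsilon^{5/3})\le2k\varepsilon\le\gamma.\qquad∎$$

The condition $\delta\ge12$ is automatic if the sample meets the bound of [4] and is no larger than the table. Indeed, suppose that

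$$n\ \ge\ r\ \ge\ \frac{4n^2\ln(2n/\gamma)}{k\delta^2}.$$

Since $\delta\le n/k$, this gives $\delta\ge4\ln(2n)$. Then $n\ge2\delta\ge8\ln4>11$, and so $\delta>4\ln22>12$.

Some lower bound on $\delta$ is necessary for quantile histograms, although Theorem 1 needs none.

**Example 2** *Let $V=\{1,2\}$, $k=2$, and $\delta=1/2$. For every odd $r$, the sample median equals 2 with probability $1/2$. The quantile histogram then has buckets of sizes 2 and 0, and is not $\delta$-deviant.*
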